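\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Explicit Whittle Indices for Multichannel Scheduling with General Arrivals, Convex Costs and Markov ON/OFF Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted system in which $N$ infinite queues share $M$ channels and a scheduled queue sends up to $R$ packets. Kriouile, Larranaga and Assaad found its Whittle index for arrivals uniform on $\{0,\dots,R-1\}$, linear costs and links that are always available. We remove these three restrictions. For i.i.d.\ arrivals with a finite $d$-th moment, increasing convex costs of growth $O(q^d)$ and observed Markov ON/OFF links, we prove that the discounted problem is indexable and give its index by one formula, which involves a Toeplitz matrix of order at most $R$. Under a load condition and a lattice condition, we obtain the limiting policy as the discount factor tends to one. We then examine finite systems. For identical users with log-concave arrivals and memoryless links, the index policy with longest-queue tie-breaking is exactly optimal for every $N$ and $M$. With two classes it can have infinite average cost in a stabilizable system, already in the original model.
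\end{abstract}

\section{Introduction}

A scheduler that shares a few channels among many queues must balance two losses. Serving a short queue wastes part of a channel, while waiting for a full batch delays the packets already present. Since packets also reach the queues that are not served, minimizing the holding cost is a Restless Bandit Problem (RBP). Such problems are intractable in general \cite{pt}. Whittle's heuristic \cite{whittle} assigns an index to each state of each user and serves the users with the largest indices. To apply it, one has to show that the index exists and then compute it.

Kriouile, Larranaga and Assaad \cite{kla} did both for a queue with rate $R$, holding cost $aq$ and arrivals uniform on $\{0,\dots,R-1\}$. With discount factor $\beta$, their index of state $n$ is
\begin{equation}\label{eq:old}
\frac{\beta aRn}{R-\beta n}\quad(n<R),\qquad\qquad \frac{\beta aR}{1-\beta}\quad(n\ge R).
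\end{equation}
Their main theorem turns \eqref{eq:old} into a policy that remains meaningful as $\beta\to1$. The derivation relies on cancellations specific to the uniform law. That law also ties the traffic of a user to its transmission rate, and it excludes, for example, Poisson traffic.

In this paper, we solve the same problem for general i.i.d.\ arrivals, convex costs and observed Markov ON/OFF links, under the moment condition of Section~\ref{sec:model}. For linear costs this condition only asks for a finite mean. Our approach is to follow one additional packet at the price that makes state $n$ indifferent. At suitable regeneration times, its position performs a killed random walk modulo $R$ whose step law does not depend on $n$. This gives all the discounted indices at once (Theorem~\ref{thm:index}). Under a load condition and a lattice condition, it also gives their limit (Theorem~\ref{thm:limit}), which extends the main theorem of \cite{kla}.

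We add two results on finite systems. The policy, with ties broken by queue length, is exactly optimal for one class with log-concave arrivals and memoryless links (Theorem~\ref{thm:opt}). For two classes it need not even be stable (Proposition~\ref{prop:unstable}).

\subsection{Related Work}

The closest works are \cite{kla} and its companion \cite{kal}. The latter treats finite buffers, again with uniform arrivals and linear costs, and studies optimality as the number of users grows. We take from these papers the passage through the discounted problem and the use of $R$-convexity to obtain threshold policies. A related threshold result for inventories appears in \cite{gt}.

Ansell et al.\ \cite{ansell} derived the Whittle index of an M/M/1 queue with convex costs. Our expression for the states $n\ge R$ is a batch-service analogue of theirs, and its limit is close in form to the generalized $c\mu$ rule \cite{vm}. The states $0<n<R$, where service wastes capacity, have no counterpart there. Ayesta et al.\ \cite{agv} express indices through the stationary laws of the threshold policies, with one law for each threshold. Borkar et al.\ \cite{borkar} prove indexability for a different transmission model with energy costs. To our knowledge, no explicit index has been published for the present model with general arrivals.

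Optimality results for Whittle's policy in general RBPs are asymptotic and assume a global attractor \cite{ww,verloop}. Theorem~\ref{thm:opt} belongs instead to the line of exact results on serving the longest queues. These cover one server with random connectivity \cite{te}, several such servers \cite{gmt}, and one batch server with Poisson arrivals \cite{xia}. Our proof adapts their interchange idea and combines it with a standard total positivity argument \cite{karlin}. Instability of the $c\mu$ rule is known for other parallel-server models \cite{kajs}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:relax} the single-user problem. Section~\ref{sec:index} derives the indices, Section~\ref{sec:perf} treats finite systems, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{System model description}

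There are $N$ users, divided into $K$ classes, and $M<N$ channels. In slot $t$, user $i$ has $q_i(t)$ packets and a link state $\sigma_i(t)$, equal to $1$ (ON) or $0$ (OFF). The scheduler observes these and chooses $s_i(t)\in\{0,1\}$. If user $i$ belongs to class $k$, which has an integer rate $R_k\ge1$, then
\[
q_i(t+1)=\bigl(q_i(t)-R_k\sigma_i(t)s_i(t)\bigr)^++A_i(t).
\]
The user pays $h_k(q_i(t))$ in slot $t$. All arrival and link processes are mutually independent, and their laws depend only on the class. We write $\Delta v(q)=v(q+1)-v(q)$ and assume the following for each class throughout.
\begin{itemize}
\item The arrivals $A_i(t)\in\Z_+$ are i.i.d.\ over time.
\item The link is a Markov chain that moves to ON with positive probability from both states. Its stationary ON probability is $p_k$. A link that is always ON is allowed.
\item The cost $h_k:\Z_+\to[0,\infty)$ is convex, with $a_k:=\Delta h_k(0)>0$. For some integer $d\ge1$, we have $h_k(q)=O(q^d)$ and $\E[A_i(t)^d]<\infty$.
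\end{itemize}
The model of \cite{kla}, which we call the \emph{uniform model}, has links always ON, $h_k(q)=a_kq$, $R_k\ge2$ and arrivals uniform on $\{0,\dots,R_k-1\}$.

\subsection{Problem formulation}

A policy may be randomized and may use the whole observed history. It must satisfy $\sum_i s_i(t)\le M$ in every slot. Let $C(t)$ be the total holding cost in slot $t$. For a given initial state, the aim is to minimize the discounted or the average cost,
\begin{equation}\label{eq:criteria}
\sum_{t\ge0}\beta^t\,\E C(t)\quad(0<\beta<1),\qquad\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E C(t).
\end{equation}

\section{Relaxed Problem and Threshold Policy}\label{sec:relax}

\subsection{Problem decomposition}

Whittle's relaxation replaces the channel constraint by a price $W$ for each slot in which a user is scheduled. The users then decouple. Dropping the user and class subscripts, each one minimizes
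\begin{equation}\label{eq:single}
\E\sum_{t\ge0}\beta^t\bigl(h(q(t))+Ws(t)\bigr).
\end{equation}

Let $W\ge0$. Nothing is gained by scheduling an OFF link, so it suffices to consider decisions in ON slots. Take $\sigma(0)=1$, let $t_1<t_2<\cdots$ be the subsequent ON slots, and put $S_t=A(0)+\dots+A(t-1)$. Define
\[
f(y)=\E\sum_{t=1}^{t_1}\beta^t h(y+S_t),\qquad
(Pv)(y)=\E\bigl[\beta^{t_1}v(y+S_{t_1})\bigr].
\]
Let $U_W(y)$ be the optimal contribution of the slots $t\ge1$ to \eqref{eq:single} when $y$ packets remain after the transmission in slot $0$. The Bellman equation at ON slots is
\begin{equation}\label{eq:bellman}
U_W=f+PV_W,\qquad V_W(q)=\min\bigl\{U_W(q),\;W+U_W((q-R)^+)\bigr\}.
\end{equation}

\subsection{Threshold policy}

The benefit of a transmission in state $q$ is
\[
D_W(q)=U_W(q)-U_W((q-R)^+).
\]
By \eqref{eq:bellman}, the passive action is optimal in an ON slot if and only if $D_W(q)\le W$.

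\begin{mydef}
A function $v$ on $\Z_+$ is $R$-convex if $v(q+R)-v(q)$ is nondecreasing in $q$.
\end{mydef}

\begin{proposition}\label{prop:threshold}
For $W\ge0$, the function $U_W$ is nondecreasing and $R$-convex. Hence $D_W$ is nonnegative and nondecreasing, and a threshold policy is optimal. For each $q$, the map $W\mapsto D_W(q)$ is continuous and bounded on $[0,\infty)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\section{Whittle's Index}\label{sec:index}

\begin{mydef}
A class is indexable if the set of states in which the passive action is optimal for \eqref{eq:single} is nondecreasing in $W\in\mathbb R$. The index of a state is the smallest $W$ for which it belongs to this set. The Whittle index policy schedules $M$ users with the largest indices.
\end{mydef}

\subsection{Discounted cost}

All the indices will be expressed through one uncontrolled queue.

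\begin{mydef}
The \emph{reference queue} starts with $Q_0=0$ and $\sigma(0)=1$, and is scheduled in every slot:
\[
Q_{t+1}=(Q_t-R\sigma(t))^++A(t).
\]
Let $\tau=\inf\{t\ge1:\sigma(t)=1,\ Q_t<R\}$. For $0\le j<R$ and $y\ge0$, set
\[
H_j=\E\bigl[\beta^\tau;\ \tau<\infty,\ Q_\tau=j\bigr],\qquad
b(y)=\E\sum_{t=1}^{\tau}\beta^t\,\Delta h(y+Q_t).
\]
For $m\le R$, let $B_m$ be the Toeplitz matrix $\bigl[H_{(j-i)\bmod R}\bigr]_{0\le i,j<m}$.
\end{mydef}

The row sums of $B_m$ are at most $\beta$, so $I-B_m$ is invertible. Let $\one$ denote the all-ones vector. Define $W_\beta(0)=0$ and, for $n\ge1$,
\begin{equation}\label{eq:index}
W_\beta(n)=\one^{\top}(I-B_m)^{-1}\bigl(b(n-m),\dots,b(n-1)\bigr)^{\top},\qquad m=\min(n,R).
\end{equation}

\begin{proposition}\label{prop:indiff}
If $W\ge0$ and $D_W(n)=W$, then $W=W_\beta(n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:indiff}.
\end{proof}

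\begin{thm}\label{thm:index}
Under the assumptions of Section~\ref{sec:model}, every class is indexable for every $\beta\in(0,1)$. OFF states have index $0$. The ON state with $n$ packets has index $W_\beta(n)$, which is nondecreasing in $n$ and positive for $n\ge1$. For $n\ge R$, formula \eqref{eq:index} reduces to
\begin{equation}\label{eq:tail}
W_\beta(n)=\sum_{t\ge1}\beta^t\,\E\bigl[h(n+Q_t)-h(n-R+Q_t)\bigr].
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

No load condition is needed here. If the link is always ON and $A<R$ almost surely, then $\tau=1$, so that
\[
H_j=\beta\,\Pp(A=j),\qquad b(y)=\beta\,\E\Delta h(y+A).
\]
If moreover $A$ is uniform on $\{0,\dots,R-1\}$, all entries of $B_m$ equal $\beta/R$, and
\[
W_\beta(n)=\frac{\beta R}{R-\beta m}\,\E\bigl[h(n+A)-h(n-m+A)\bigr].
\]
Taking $h(q)=aq$ recovers both cases of \eqref{eq:old}.

For an always-ON link and general arrivals, $\tau$ is the first strict descending ladder epoch of the walk $S_t-Rt$. The $H_j$ can then be read from the Spitzer--Baxter identity \cite[Ch.~XVIII]{feller}, which our proofs do not use:
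\[
1-\sum_{j<R}H_jz^{R-j}=\exp\Bigl(-\sum_{t\ge1}\frac{\beta^t}{t}\,\E\bigl[z^{Rt-S_t};\,S_t<Rt\bigr]\Bigr),\qquad |z|\le1.
\]

\subsection{The limit $\beta\to1$}

As in \cite{kla}, the policy for the average cost is obtained by letting $\beta$ tend to one. We use two further conditions on each class.
\begin{itemize}
\item \emph{Load:} $\E A<pR$, so that a user with its own channel is stable.
\item \emph{Lattice:} no integer larger than $1$ divides both $R$ and every value in the support of $A$.
\end{itemize}
Both hold in the uniform model. Let $(Q_\infty,\sigma_\infty)$ have the stationary law of the reference queue and its link, and put $\pi_j=\Pp(Q_\infty=j,\ \sigma_\infty=1)$. For $1\le n<R$, define
\[
L_n=(\pi_0+\dots+\pi_{R-1})\,I-\bigl[\pi_{(j-i)\bmod R}\bigr]_{0\le i,j<n}.
\]
We call a user \emph{full} if its link is ON and it holds at least $R$ packets.

\begin{thm}\label{thm:limit}
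Assume that every class satisfies the load and lattice conditions.
\begin{enumerate}
\item For each class, the matrices $L_n$ are invertible and the following limits are finite:
\begin{align}
w(n)&:=\lim_{\beta\uparrow1}W_\beta(n)=\one^\top L_n^{-1}\bigl(\E\Delta h(y+Q_\infty)\bigr)_{0\le y<n}, &&1\le n<R,\label{eq:w}\\
\Gamma(n)&:=\lim_{\beta\uparrow1}(1-\beta)W_\beta(n)=\E\bigl[h(n+Q_\infty)-h(n-R+Q_\infty)\bigr], &&n\ge R.\label{eq:Gamma}
\end{align}
\item Put $w_k(0)=0$ and $\bar w=\max_k w_k(R_k-1)$. Define the \emph{limit index} to be $0$ in OFF states and, in ON states,
\[
\widehat W_k(n)=w_k(n)\quad(n<R_k),\qquad \widehat W_k(n)=\bar w+\Gamma_k(n)\quad(n\ge R_k).
\]
For any two states, of any classes, a strict inequality between their limit indices also holds between their discounted indices for all $\beta$ close enough to $1$.
\item Let $\beta>\beta_0:=\bar w/(\bar w+\min_k a_kR_k)$. Then every full user has a larger discounted index than every user that is not full. If the costs are linear, replacing the indices of full users by $\bar w+a_kR_k$ leaves the discounted Whittle index policy unchanged.
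\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

In the uniform model, part 3 is Theorem 1 of \cite{kla}, up to the choice of the constant that places full users first. There $\bar w=\max_k a_kR_k(R_k-1)$, so $\beta_0$ is at most the threshold $1-\min_k a_kR_k/\max_k a_kR_k^2$ of \cite{kla}.

For linear costs, full users are ranked by $a_kR_k$ whatever the arrival and link laws. These laws affect only the ranking of incomplete batches, and only through $\pi_0,\dots,\pi_{R-1}$. For example, $R=2$ gives $w(1)=a/\pi_1$.

\section{Performance in Finite Systems}\label{sec:perf}

\subsection{One class}

An arrival law $\nu$ is \emph{log-concave} if its support is an interval and $\nu(j)^2\ge\nu(j-1)\nu(j+1)$ for all $j$. Uniform, binomial, Poisson and geometric laws are examples.

\begin{thm}\label{thm:opt}
Suppose that $K=1$, the arrival law is log-concave, and the link states are i.i.d.\ over time (for instance, always ON). Consider the Whittle index policy with ties broken in favor of longer queues. For all $N$, $M$, initial states, slots $t$ and real $c$, it minimizes $\Pp(C(t)>c)$ over all policies. In particular, it is optimal for both criteria in \eqref{eq:criteria}. This holds for every discounted index and, under the conditions of Theorem~\ref{thm:limit}, for the limit index.
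\end{thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\subsection{Several classes}

Changing the weight of a single user can destroy this conclusion, even with a spare capacity of order $\sqrt N$ channels.

\begin{proposition}\label{prop:unstable}
Consider the uniform model with all rates equal to $2$, with $N-1$ users of weight $2$ and one user of weight $1$. If $N$ is sufficiently large and
\[
\frac N4<M\le\frac N4+\frac{\sqrt N}{600},
\]
then the optimal average cost is finite, while the limit index policy has infinite average cost for every initial state and every tie-breaking rule.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unstable}.
\end{proof}

In this example the limit index policy is exactly the policy of \cite{kla}. There is no conflict with the many-user results of \cite{kal}, in which buffers are finite and both $M/N$ and the class proportions are fixed.

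\section{Conclusion}\label{sec:concl}

The Whittle index of a batch-service queue is determined by the same queue scheduled in every slot. This extends the index formula and the limit policy of \cite{kla} to general arrivals, convex costs and Markov ON/OFF links, under the conditions stated above. With longest-queue tie-breaking, the policy is exactly optimal for identical users with log-concave arrivals and memoryless links. We do not know whether log-concavity can be dropped. For several classes, Proposition~\ref{prop:unstable} rules out any finite performance guarantee that covers all stabilizable systems.

\appendices

\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

We omit the subscript $W$. Since $\E S_t^d\le t^d\,\E A^d$, the policy that never schedules shows that $0\le V\le U\le c_0v_0$ for some constant $c_0$, where $v_0(y)=(1+y)^d$. Since $t_j\ge j$, we also have
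\begin{equation}\label{eq:vanish}
(P^jv_0)(y)=\E\bigl[\beta^{t_j}(1+y+S_{t_j})^d\bigr]\le\sum_{t\ge j}\beta^t\,\E(1+y+S_t)^d\longrightarrow0\qquad(j\to\infty).
\end{equation}
If two functions differ by at most a nondecreasing function $v$, their images under the Bellman map \eqref{eq:bellman} differ by at most $Pv$, which is again nondecreasing. The $j$-th iterate started from $0$ is therefore within $c_0P^jv_0$ of $U$, and the iterates converge to $U$. It suffices to show that the Bellman map preserves monotonicity and $R$-convexity.

Suppose that $U$ has these two properties. Then $D$ is nondecreasing, on $\{0,\dots,R\}$ by monotonicity and on $\{R,R+1,\dots\}$ by $R$-convexity. The function $V$ is nondecreasing, as a minimum of nondecreasing functions. Moreover,
\[
V(q+R)=U(q)+\min\{D(q+R),W\},\qquad V(q)=U(q)-(D(q)-W)^+ .
\]
Hence $V(q+R)-V(q)=\min\{D(q+R),W\}+(D(q)-W)^+$ is nondecreasing. Finally, $f$ is nondecreasing and convex, and $P$ is a nonnegative combination of translations. So $f+PV$ has both properties.

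Changing $W$ to $W'$ changes the cost of any policy by at most $|W-W'|/(1-\beta)$, which gives continuity. For boundedness, let a queue started from $y+1$ copy the optimal decisions of a queue started from $y$, with the same arrivals and link. The two lengths differ by $0$ or $1$, and the smaller is at most $y+S_t$ in slot $t$. By convexity,
\[
\Delta U(y)\le\sum_{t\ge1}\beta^t\,\E\Delta h(y+S_t)<\infty,
\]
and this bound does not depend on $W$. \qed

\section{Proof of Proposition~\ref{prop:indiff}}\label{app:indiff}

If $n=0$, then $W=D(0)=0$. Let $n\ge1$ and $m=\min(n,R)$.

\emph{1) Eliminating the price.} Since $D$ is nondecreasing and $D(n)=W$,
\[
V(q)=U(q)\quad(q\le n),\qquad V(q)=W+U((q-R)^+)\quad(q\ge n).
\]
Put $G(y)=\Delta U(y)$ for $y\ge0$ and $G(y)=0$ for $y<0$. Both expressions for $V$ hold at $q=n$, so taking differences gives
\begin{equation}\label{eq:G}
\Delta V(q)=\begin{cases}G(q),&q<n,\\ G(q-R),&q\ge n,\end{cases}
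\qquad\qquad G=\Delta f+P\Delta V\quad\text{on }\Z_+ .
\end{equation}

\emph{2) Iterating up to $\tau$.} Fix $y=n-m+i$ with $0\le i<m$. Then $y\ge0$ and $y+R\ge n$. In an ON slot $1\le t<\tau$ we have $Q_t\ge R$, and therefore $\Delta V(y+Q_t)=G(y+Q_t-R)$. Here $Q_t-R$ is exactly what the reference queue holds after its transmission. Applying \eqref{eq:G} at successive ON slots, the strong Markov property gives, for every $j\ge1$,
\[
G(y)=\E\sum_{t=1}^{\tau\wedge t_j}\beta^t\Delta h(y+Q_t)
+\E\bigl[\beta^{\tau\wedge t_j}\Delta V(y+Q_{\tau\wedge t_j})\bigr].
\]
We have $Q_t\le S_t$ and $0\le\Delta V(q)=O(q^d)$. By \eqref{eq:vanish}, the contribution of $\{\tau>t_j\}$ to the last term tends to $0$. The remaining terms converge monotonically, so
\begin{equation}\label{eq:ladder}
G(y)=b(y)+\sum_{j=0}^{R-1}H_j\,\Delta V(y+j).
\end{equation}

\emph{3) Reducing modulo $R$.} Write $g_i=G(n-m+i)$ for $0\le i<m$. By \eqref{eq:G}, there are three cases.
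\begin{itemize}
\item If $i+j<m$, then $y+j<n$ and $\Delta V(y+j)=g_{i+j}$.
\item If $m\le i+j<R$, then $m=n$ and $y=i$. Hence $\Delta V(y+j)=G(i+j-R)=0$.
\item If $i+j\ge R$, then $y+j\ge n$ and $0\le i+j-R<m$. Hence $\Delta V(y+j)=g_{i+j-R}$.
\end{itemize}
Thus \eqref{eq:ladder} reads $g=(b(n-m),\dots,b(n-1))^\top+B_mg$. Finally,
\[
W=D(n)=U(n)-U(n-m)=\one^\top g=W_\beta(n).
\]
This proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}

At any price, the optimal cost is nondecreasing in the queue length, because a shorter queue can copy the decisions of a longer one. So for $W<0$ the active action is strictly better in every state. In an OFF state, the passive action is optimal exactly when $W\ge0$.

Consider the ON state $n$, and let $\varphi(W)=D_W(n)-W$ for $W\ge0$. By Proposition~\ref{prop:threshold}, $\varphi$ is continuous, $\varphi(0)\ge0$, and $\varphi(W)\to-\infty$ as $W\to\infty$. Hence it has a zero. By Proposition~\ref{prop:indiff}, its only zero is $W_\beta(n)$. It follows that $\varphi>0$ on $[0,W_\beta(n))$ and $\varphi<0$ on $(W_\beta(n),\infty)$. The passive action is therefore optimal if and only if $W\ge W_\beta(n)$. This proves indexability and identifies the index.

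The index is nondecreasing in $n$ because $D_W$ is nondecreasing. It is positive for $n\ge1$ because $b>0$ and $(I-B_m)^{-1}=\sum_{l\ge0}B_m^l$.

For $n\ge R$, every column of $B_R$ sums to $\E\beta^\tau$, where $\beta^\infty=0$. Summing $b$ telescopically gives
\begin{equation}\label{eq:cycle}
W_\beta(n)=\frac{1}{1-\E\beta^\tau}\;\E\sum_{t=1}^\tau\beta^t\bigl[h(n+Q_t)-h(n-R+Q_t)\bigr].
\end{equation}
In slot $\tau$ the link is ON and the reference queue is emptied. On $\{\tau<\infty\}$, the process $(Q_{\tau+t})_{t\ge1}$ is thus an independent copy of $(Q_t)_{t\ge1}$. Splitting the series in \eqref{eq:tail} at $\tau$ shows that it equals \eqref{eq:cycle}. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\emph{1) A moment bound.} We first show that
\begin{equation}\label{eq:moment}
\E\sum_{t=1}^\tau(1+Q_t)^{d-1}<\infty .
\end{equation}
The time $t_1$ has mean $1/p$ and a geometric tail, and it is independent of the arrivals. Hence $S=S_{t_1}$ satisfies $\E S^d<\infty$ and $\eta:=R-\E S>0$. From one ON slot to the next, a length $q\ge R$ becomes $q-R+S$. For $\Lambda(q)=q^d+c_1q$, the binomial expansion gives
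\[
\E\Lambda(q-R+S)-\Lambda(q)=-d\eta q^{d-1}+O(q^{d-2})-c_1\eta,
\]
where the middle term is absent if $d=1$. For $c_1$ large, this is at most $-\eta q^{d-1}/2$ for all $q\ge R$.

Summing this inequality up to $\tau$ bounds the expected sum of $Q_t^{d-1}$ over the ON slots $1\le t<\tau$ by $2\E\Lambda(S)/\eta$. The slots following such a slot, up to and including the next ON slot, contribute at most a constant times $Q_t^{d-1}$ to \eqref{eq:moment} in conditional expectation. The slots $1,\dots,t_1$ contribute a finite amount. This proves \eqref{eq:moment}.

By convexity, $\Delta h(q)\le h(2q+1)/(q+1)=O(q^{d-1})$. So $\E\tau<\infty$, and $b(y)$ is finite at $\beta=1$. In a cycle $1,\dots,\tau$, only the last slot is ON with fewer than $R$ packets. The regenerative formula for the stationary law therefore gives, at $\beta=1$,
\begin{equation}\label{eq:stat}
\pi_j=\frac{H_j}{\E\tau},\qquad \E\Delta h(y+Q_\infty)=\frac{b(y)}{\E\tau},\qquad L_n=\frac{I-B_n}{\E\tau}.
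\end{equation}

\emph{2) Invertibility.} Suppose that an integer $r\ge1$ divides $R$ and every possible value of $Q_\tau$. Let $\alpha_0$ be the smallest possible value of $A$. The load condition gives $\alpha_0<R$. The link stays ON for any given number of slots with positive probability. In particular, $Q_\tau=\alpha_0$ is possible, so $r$ divides $\alpha_0$.

Now take any $\alpha$ in the support of $A$. With the link ON, the arrivals $\alpha,\alpha_0,\alpha_0,\dots$ end the cycle in finitely many slots, with $Q_\tau\equiv\alpha+l\alpha_0\pmod R$ for some $l\ge0$. Hence $r$ divides $\alpha$, and the lattice condition forces $r=1$.

The support of $Q_\tau$ thus generates $\Z/R\Z$. At $\beta=1$, the matrix $B_R$ is then stochastic and irreducible, so its proper principal submatrices $B_n$ have spectral radius less than $1$.

\emph{3) The limits.} The entries of $B_n$ and $b$ are nondecreasing in $\beta$. Monotone convergence in the series $\sum_l B_n^l$, together with \eqref{eq:stat}, gives \eqref{eq:w} and shows that $W_\beta(n)\le w(n)$. Since $(1-\E\beta^\tau)/(1-\beta)\to\E\tau$, equations \eqref{eq:cycle} and \eqref{eq:stat} give \eqref{eq:Gamma}.

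\emph{4) The order.} Each $w_k$ is nondecreasing, so a user that is not full has a discounted index of at most $\bar w$. By \eqref{eq:tail} and convexity, a full user of class $k$ has an index of at least $\beta a_kR_k/(1-\beta)$, with equality for linear costs. This exceeds $\bar w$ when $\beta>\beta_0$. For linear costs, the values $\bar w+a_kR_k$ also exceed $\bar w$ and order the full users in the same way. This proves part 3.

Since $\Gamma_k>0$, it also proves part 2 when exactly one of the two states is full. The other cases follow from \eqref{eq:w} and \eqref{eq:Gamma}. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Each index in the statement is positive and nondecreasing on nonempty ON queues, and zero elsewhere. With the stated tie-breaking, the policy therefore has the same effect as serving the $M$ longest ON queues, or all of them if there are fewer.

Let $\mathcal C$ be the set of bounded, symmetric, coordinatewise nondecreasing functions $\psi$ on $\Z_+^N$ such that
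\begin{equation}\label{eq:T}
\psi(u+lR,\,v,\,z)\ \ge\ \psi(v+lR,\,u,\,z)
\end{equation}
for all integers $u\ge v\ge0$ and $l\ge0$, and all $z\in\Z_+^{N-2}$. By convexity of $h$, the indicator $\psi_0$ of $\{q:\sum_ih(q_i)>c\}$ belongs to $\mathcal C$.

Extend $\psi\in\mathcal C$ to $\Z^N$ by $\psi(x)=\psi(x^+)$. Then \eqref{eq:T} holds for all integers $u\ge v$. Indeed, if $u<0$ it follows from monotonicity. If $v<0\le u$, then
\[
\psi(v+lR,u,z)\le\psi(lR,u,z)\le\psi(u+lR,0,z)=\psi(u+lR,v,z).
\]

\emph{1) Arrivals preserve $\mathcal C$.} Let $\mathcal A\psi(x)=\E\psi(x+(A_1,\dots,A_N))$. Only \eqref{eq:T} needs proof. Condition on the arrivals of users $3,\dots,N$ and absorb them into $z$. The difference between the two sides of \eqref{eq:T} for $\mathcal A\psi$ is then
\[
\sum_{x>y\ge0}\bigl[\nu(x-u)\nu(y-v)-\nu(x-v)\nu(y-u)\bigr]\bigl[\psi(x+lR,y,z)-\psi(y+lR,x,z)\bigr].
\]
The second bracket is nonnegative by \eqref{eq:T}. The numbers $x-u$ and $y-v$ lie between $y-u$ and $x-v$, and the two pairs have the same sum. So the first bracket is nonnegative by log-concavity.

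\emph{2) Optimal service preserves $\mathcal C$.} Let
\[
\mathcal S\psi(x)=\E\min\Bigl\{\psi(x-Rs):\ s\in\{0,1\}^N,\ s\le\sigma,\ \textstyle\sum_is_i\le M\Bigr\},
\]
where the expectation is over the link vector $\sigma$. This function is nondecreasing. It is symmetric because $\sigma$ is exchangeable, which also gives \eqref{eq:T} for $l=0$.

Let $l\ge1$ and fix $\sigma$ and $s$. Applying \eqref{eq:T} to $u-Rs_2$, $v-Rs_2$ and $l-s_1+s_2\ge0$ gives, for every $z'\in\Z^{N-2}$,
\[
\psi(u+lR-Rs_1,\,v-Rs_2,\,z')\ \ge\ \psi(v+lR-Rs_1,\,u-Rs_2,\,z').
\]
Minimizing over $s$ and averaging over $\sigma$ proves \eqref{eq:T} for $\mathcal S\psi$.

\emph{3) The longest ON queues attain the minimum.} By monotonicity, we may serve as many ON users as possible. If $x_1\ge x_2$, then \eqref{eq:T} with $u=x_1-R$, $v=x_2-R$ and $l=1$, followed by symmetry, gives
\[
\psi(x_1,x_2-R,z)\ge\psi(x_1-R,x_2,z).
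\]
So moving a channel to an unserved ON queue that is at least as long never increases $\psi$. Serving the longest ON queues thus attains the minimum for every $\sigma$ and every $\psi\in\mathcal C$.

\emph{4) Conclusion.} Since the links are i.i.d.\ over time, the dynamic programming recursion for minimizing $\E\psi_0(q(t))$ is $\psi_{j+1}=\mathcal S\mathcal A\psi_j$. By steps 1 and 2, every $\mathcal A\psi_j$ lies in $\mathcal C$. By step 3, the index policy attains the minimum at every stage. It therefore minimizes $\Pp(C(t)>c)$. Integrating over $c$ shows that it minimizes $\E C(t)$ for every $t$. \qed

\section{Proof of Proposition~\ref{prop:unstable}}\label{app:unstable}

Here the arrivals are independent fair bits. If $M$ users are chosen uniformly at random in each slot, every queue satisfies
\[
\E\bigl[q_i(t+1)^2-q_i(t)^2\mid q_i(t)\bigr]\le5-(4M/N-1)\,q_i(t).
\]
Summing over $t$ shows that this policy has finite average cost.

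Suppose that the index policy also has finite average cost. Then $\E\sum_iq_i(T)$ is bounded along some sequence $T\to\infty$. For each of the finitely many bounded processes $X$ below, let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t<T}\E X(t)$ along a common subsequence. Events are identified with their indicators.

Call the users of weight $2$ \emph{heavy}, and let $F(t)$ be the number of full heavy users. Let $u(t)$ be $2M$ minus the number of packets sent in slot $t$. The light user must send packets at the average rate $1/2$. It sends at most two per slot, and it is scheduled only when $F(t)<M$. Conservation of packets therefore gives
\begin{equation}\label{eq:balance}
\langle u\rangle=2M-\frac N2\le\frac{\sqrt N}{300},\qquad \langle F<M\rangle\ge\frac14 .
\end{equation}

Let $J_1(t)$ and $J_2(t)$ count the heavy users left, after the transmissions of slot $t$, with exactly one packet and with at least two packets, respectively. Given the history up to that point,
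\[
F(t+1)\ \text{ is distributed as }\ J_2(t)+\mathrm{Bin}\bigl(J_1(t),\tfrac12\bigr).
\]
For $t\ge1$, the number $Y(t)$ of heavy users with an odd queue length has law $\mathrm{Bin}(N-1,\frac12)$. An odd queue becomes empty only if it holds one packet and is scheduled, which contributes $1$ to $u(t)$. Hence $Y(t)\le J_1(t)+J_2(t)+u(t)$. We now distinguish two cases.

If $J_1(t)<N/10$ and $F(t+1)<M$, then $J_2(t)<M\le0.26N$, so $Y(t)-u(t)<0.36N$. This requires $Y(t)<0.4N$ or $u(t)>0.04N$. By Chebyshev's inequality, Markov's inequality and \eqref{eq:balance}, these events have average probability $O(N^{-1/2})$.

If $J_1(t)\ge N/10$, each value of $F(t+1)$ has conditional probability at most $J_1(t)^{-1/2}\le\sqrt{10/N}$. The conditional probability that $M-\sqrt N/32\le F(t+1)<M$ is then at most $\sqrt{10}/32<0.1$.

Combining these bounds with \eqref{eq:balance}, we obtain for large $N$
\[
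\bigl\langle F<M-\sqrt N/32\bigr\rangle\ \ge\ \tfrac14-0.1-O(N^{-1/2})\ \ge\ \tfrac18 .
\]
At most $F(t)+1$ users can send two packets in slot $t$, so $u(t)\ge M-F(t)-1$. Since also $u(t)\ge0$, it follows that $\langle u\rangle\ge\sqrt N/256-1/8$. For large $N$ this contradicts \eqref{eq:balance}. \qed

\end{document}
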